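# The Price of Ill-Conditioning: Minimax Recovery of Latent Directions from Third Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent skewed loadings determine their $K$ directions in $\mathbb R^d$ even under unknown noise, provided the noise has zero third cumulant. The FIRE paper bounds the recovery error by $\sqrt{d/N}$ times a random conditioning factor, for sub-Gaussian data and $N\gtrsim d^2$. We determine the best possible dependence on conditioning. Suppose the matrix of unit directions has bounded norm and least singular value at least $\sigma$, the loadings have third cumulants of size at least $\rho$, and the observations have bounded sixth moments. For $K\ge3$, the minimax angular error is of order

$$\frac{1}{\rho\sigma}\sqrt{\frac dN}+\frac{1}{\rho\sigma^2}\sqrt{\frac{\log K}{N}}\qquad\text{once}\qquad N\gtrsim\frac{Kd}{\rho^2\sigma^4}.$$

The dimension multiplies only one power of $1/\sigma$, even when $K=d$. Uniformly over the parameters, the sample-size condition is necessary up to a factor $\log^2K$. For fixed $K$ we obtain the sample complexity up to constants in all remaining parameters. At larger sample sizes, a polynomial-time correction of the FIRE estimator attains the optimal rate.

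## 1 Introduction

Latent directions are often observed through a distortion that makes them nearly linearly dependent. In the multi-environment model of the FIRE paper (Anonymous, 2027), this distortion is the unknown linear map of a reference environment. The directions stay identifiable under every full-rank distortion. The statistical question is how many observations the distortion costs.

The finite-sample theorem of that paper, its Proposition 2, diagonalizes two random contractions of the sample third cumulant. For sub-Gaussian observations of unit scale and $N\gtrsim d^2$, it gives error $O(\kappa_{\rm CP}\sqrt{d/N})$. The factor $\kappa_{\rm CP}$ contains contraction margins and an eigengap, and it grows with the dimension. No matching lower bound is given.

The loss is already large for two directions at angle of order $\sigma$ with equal third cumulants $\rho$. At fixed confidence, the guarantees compare as follows (Section 4).

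| | Angular error | Sample size required |
|---|---|---|
| FIRE, Proposition 2 | $\dfrac{d}{\rho\sigma^6\sqrt N}$ | $\dfrac{d^2}{\rho^2\sigma^{12}}$ |
| Theorem 1 below | $\dfrac{\sqrt d}{\rho\sigma\sqrt N}+\dfrac1{\rho\sigma^2\sqrt N}$ | $\dfrac{d}{\rho^2\sigma^4}$ |

Better tensor estimation does not account for this improvement. The cumulant can be estimated in operator norm at rate $\sqrt{d/N}$ and no faster (Tang et al., 2026). Standard perturbation arguments multiply that rate by $1/(\rho\sigma^2)$. They also match estimated to true directions only when the error is below their separation, which can take $N\gtrsim d/(\rho^2\sigma^6)$. We improve both conclusions by showing that the errors amplified by $\sigma^{-2}$ can be tested in subspaces of bounded dimension.

This paper contributes: (1) an estimator with the rate in the abstract, under sixth moments and without eigengap conditions; (2) a matching lower bound, valid already for sub-Gaussian data; (3) two lower bounds on the sample-size threshold; and (4) a polynomial-time one-step estimator with the optimal first-order error. The estimator in (1) is not computationally efficient.

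## 2 Related Work

**Estimation from moments.** Identification follows from Kruskal (1977), and the pencil estimator is due to Leurgans et al. (1993). Arora et al. (2012), Goyal et al. (2014) and Voss et al. (2015) give algorithms for independent component analysis (ICA) under unknown Gaussian noise. Auddy & Yuan (2025) establish the minimax rate $\sqrt{d/N}$ for noiseless ICA with a well-conditioned mixing matrix. Tang et al. (2026) find the operator-norm minimax rate for cumulant tensors, and Oliveira et al. (2026) treat moment tensors under heavy tails. Our Lemma 6 is a standard median-of-means version of these estimates (see Lugosi & Mendelson, 2019), and we claim no novelty for it.

**Conditioning of tensor decompositions.** Bhaskara et al. (2014) prove robust uniqueness with polynomial losses. Breiding & Vannieuwenhoven (2018) characterize the local condition number, and Beltrán et al. (2019) show that pencil algorithms can fall far short of it. Tichavský et al. (2013) compute Cramér–Rao bounds under independent Gaussian noise on the tensor entries. Their rank-two formula already separates a term proportional to the dimension from a dimension-free term. Those bounds are local, and they give neither a finite-sample guarantee nor a threshold.

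The closest perturbation theory is that of Evert & De Lathauwer (2022), who prove Bauer–Fike bounds for joint generalized eigenvalues. Their matching bound for pencils requires a perturbation below the product of two least singular values and the smallest gap. Identity (8) below expresses the same mechanism, but our matching argument needs no gap. Contraction against dual vectors also underlies the iteration of Han & Zhang (2023).

**Proof techniques.** Our matching argument uses the unit row and column sums of the relative gain array (Bristol, 1966). The lower bounds use standard testing inequalities (Tsybakov, 2009), bounded tilts of a Gaussian density as in Tang et al. (2026), Hermite correlation calculations as in Diakonikolas et al. (2017), and moment matching as in mixture estimation (Wu & Yang, 2020). The correction in Section 3.3 follows the classical one-step principle. To our knowledge, the rate and the thresholds proved here are new.

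## 3 Method

### 3.1 Problem Setup and Notation

We observe $N$ independent copies of

$$u=\sum_{k=1}^Ka_kv_k+\varepsilon\in\mathbb R^d.\tag{1}$$

The $v_k$ are unit vectors, and the loadings $a_k$ are centered and independent. The noise is independent of the loadings and has zero third cumulant. Its law is otherwise unknown. This is the model of FIRE's Propositions 1 and 2, with the lengths of the reference directions absorbed into the loadings. Its third cumulant is

$$T=\sum_{k=1}^K\rho_kv_k^{\otimes3},\qquad\rho_k=\mathbb Ea_k^3 .$$

We use the same letter for a decomposition and its tensor, and write $F=[v_1,\dots,v_K]$. For $\rho>0$ and $0<\sigma\le1\le\Lambda$, let $\mathcal C$ contain the decompositions with

$$\min_k|\rho_k|\ge\rho,\qquad\sigma_K(F)\ge\sigma,\qquad\|F\|\le\Lambda .$$

Let $\mathcal P$ contain the laws (1) whose decomposition is in $\mathcal C$ and which satisfy

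$$\sup_{\|x\|=1}\mathbb E\langle x,u-\mathbb Eu\rangle^6\le R^6.$$

FIRE's sub-Gaussian assumption implies this moment bound, up to a universal factor in $R$. The other conditions already force

$$\|F\|\le\min\{\sqrt K,\ (R^3/\rho)^{2/3}\}\tag{2}$$

(Appendix B). Bounded $\Lambda$ is therefore no extra assumption when either $K$ or $R^3/\rho$ is bounded.

The loss is the one in FIRE's Proposition 2:

$$\ell(\hat F,F)=\min_{\pi\in S_K}\max_k\sin\angle(\hat v_k,v_{\pi(k)}).$$

The sine is a metric on lines, so $\ell$ satisfies the triangle inequality. Fix $0<\delta\le1/16$. The minimax error $\mathfrak R$ is the infimum of all $\alpha$ for which some estimator has $\Pr(\ell>\alpha)\le\delta$ throughout $\mathcal P$. We state results through the effective sample size

$$M=N\rho^2\sigma^4/R^6 .$$

For a trilinear form $E$ and a subspace $H$, let $\|E\|_H$ be the supremum of $|E(x,y,z)|$ over unit $x,y,z\in H$, and put $\|E\|=\|E\|_{\mathbb R^d}$. The orthogonal projection onto $H$ is $\Pi_H$. The constants $c,C>0$ are universal and may change between lines, while $c_d,C_d$ may depend on $d$.

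### 3.2 Recovery by Local Tests

**Population object.** Call $w_1,\dots,w_K$ *duals* of $F$ if $\langle w_k,v_l\rangle=\mathbf 1\{k=l\}$. The minimum-norm duals have length at most $1/\sigma$. Any duals satisfy

$$T(w_k,w_k,\cdot)=\rho_kv_k,\qquad T(w_k,v_k,\cdot)=\rho_kv_k .$$

The first contraction amplifies tensor error by $\sigma^{-2}$. The second amplifies it by only $\sigma^{-1}$, but it is sensitive to leakage: an estimated $w_k$ has nonzero inner products with the other directions. Each leakage coefficient is a scalar, so it can be estimated without paying for $d$.

**Estimator.** We first keep all decompositions close to a robust cumulant estimate. From one of them we build $K^2$ subspaces of dimension $O(\Lambda^2)$, each spanned by two groups of neighboring directions and their duals. Fresh observations test the remaining candidates on these subspaces. We repeat with geometrically growing batches. Appendix A gives the details.

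### 3.3 One-Step Correction

An accurate pilot allows the leakage to be subtracted explicitly. Let $\tilde v_k$ be unit pilot directions with minimum-norm duals $\tilde w_k$. For $l\ne k$, put $g_{kl}=\langle\tilde v_k,\tilde v_l\rangle$ and let $z_{kl}$ be the unit vector along $\tilde v_l-g_{kl}\tilde v_k$. Define

$$\Phi_k=T(\tilde w_k,\tilde v_k,\cdot)-\sum_{l\ne k}g_{kl}\,T(\tilde w_k,\tilde w_l,z_{kl})\,z_{kl}.\tag{3}$$

The one-step estimator replaces each contraction in (3) by a robust mean estimate from fresh data and then normalizes.

### 3.4 Theory Summary

**Theorem 1 (Upper bound).** Let $1\le K\le d$, and let the observations have a law in $\mathcal P$.

(a) If $M\ge C\Lambda^2K(d+\log(1/\delta))$, then with probability at least $1-\delta$ the estimator of Appendix A satisfies

$$\ell(\hat F,F)\le C\,\frac{R^3}{\rho}\left[\frac{\Lambda^2}{\sigma}\sqrt{\frac dN}+\frac{\Lambda^5}{\sigma^2}\sqrt{\frac{\log(K/\delta)}N}\right].\tag{4}$$

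(b) For every $N$, with probability at least $1-\delta$, the directions from Step 1 of that estimator are within Hausdorff sine distance $C\Lambda^2\sqrt{(d+\log(1/\delta))/M}$ of the true directions. If this quantity is below $\sigma/2$, it also bounds $\ell$.

Part (a) applies even when the error exceeds the angle between some of the true directions. Part (b) is a by-product: at fixed conditioning and skewness, $N\gtrsim d$ suffices for every $K$. Appendix B proves both parts.

**Theorem 2 (Lower bounds).** Let $3\le K\le d$, $\Lambda\ge3$, $\sigma\le c$ and $\rho\le cR^3$.

(a) For every $N$,

$$\mathfrak R\ge c\,\sigma\min\Big\{1,\sqrt{d/M}\Big\}+c\min\Big\{1,\sqrt{\log(K/\delta)/M}\Big\}.$$

(b) If $M\le c(d-K+1)$, then $\mathfrak R\ge1/4$.

These bounds cover all estimators, including those that use other moments. Appendix C gives the proof. Under the hypotheses of Theorems 1(a) and 2, with constants depending only on $\Lambda$,

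$$\mathfrak R\asymp\sigma\sqrt{\frac dM}+\sqrt{\frac{\log(K/\delta)}M}=\frac{R^3}{\rho}\left[\frac1\sigma\sqrt{\frac dN}+\frac1{\sigma^2}\sqrt{\frac{\log(K/\delta)}N}\right].\tag{5}$$

The next result shows that the factor $K$ in the threshold is needed.

**Theorem 3 (Necessity of the threshold).** Let $7\le K\le d/2$, $\Lambda\ge3$, $\sigma\le c_d$ and $\rho\le c_dR^3$. If $d\le M\le Kd$, then

$$\mathfrak R\ge c\left(\frac{Kd}{M}\right)^{1/4}\frac1{\sqrt M}.$$

For fixed $\delta$ and $\sigma\le d^{-1/2}$, the right side of (5) is of order $\sqrt{\log K/M}$. Hence (5) cannot hold uniformly once $M\ll Kd/\log^2K$. Appendix D gives the construction. Theorems 2 and 3 remain true if $\mathcal P$ is restricted to laws with sub-Gaussian norm at most $R$.

**Corollary 4 (Sample complexity at fixed rank).** Under the hypotheses of Theorem 2, let $0<\alpha\le c$. Up to factors depending only on $K$, the least $N$ with $\mathfrak R\le\alpha$ is

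$$\frac{R^6}{\rho^2}\left[\frac d{\sigma^4}+\frac d{\sigma^2\alpha^2}+\frac{\log(1/\delta)}{\sigma^4\alpha^2}\right].\tag{6}$$

*Proof.* Sufficiency follows from Theorem 1(a), since $\|F\|\le\sqrt K$. Theorem 2(b) and $d-K+1\ge d/K$ make the first term necessary. Theorem 2(a) makes the third necessary, and also the second when $\alpha<c\sigma$. When $\alpha\ge c\sigma$, the second is at most a constant times the first. ∎

**Proposition 5 (Polynomial-time correction).** Let the observations have a law in $\mathcal P$. Let $\tilde F$ be independent of them, with $\ell(\tilde F,F)\le e\le c\rho\sigma/(KR^3)$. The one-step estimator runs in polynomial time and, with probability at least $1-\delta$, satisfies

$$\ell(\hat F,F)\le C\,\frac{R^3}\rho\left[\frac1\sigma\sqrt{\frac dN}+\frac{\Lambda^2}{\sigma^2}\sqrt{\frac{\log(K/\delta)}N}+\frac{K^2e^2}{\sigma^2}\right].\tag{7}$$

For sub-Gaussian data, FIRE's Proposition 2 supplies a pilot with $e=O(N^{-1/2})$ from half the sample. The last term is then $O(1/N)$. It is dominated once $N$ exceeds a polynomial in $d$, $1/\sigma$, $R^3/\rho$, $R^3\kappa_{\rm CP}$ and $\log(1/\delta)$. The proof is in Appendix E.

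## 4 Discussion

**Comparison with the pencil bound.** FIRE's Appendix B defines $\kappa_{\rm CP}=1/s+\chi(1+m/s)/(sg)$. Here $m$ is the norm of one random contraction, $s$ is the $K$th singular value of the other, $\chi$ is the condition number of $F$, and $g$ is the pencil eigengap.

Consider $\rho[(e_1+\sigma e_2)^{\otimes3}+(e_1-\sigma e_2)^{\otimes3}]$ for small $\sigma$. Its contraction with $z$ has the single nonzero block

$$2\rho\begin{pmatrix}z_1&\sigma^2z_2\\\sigma^2z_2&\sigma^2z_1\end{pmatrix}.$$

Typical random unit contractions give $m\asymp\rho/\sqrt d$, $s\asymp\rho\sigma^2/\sqrt d$ and $g\asymp\sigma$, while $\chi\asymp1/\sigma$. Thus $\kappa_{\rm CP}\asymp\sqrt d/(\rho\sigma^6)$, which yields the table in Section 1.

**An abrupt transition.** Fix $K\ge3$ and $\delta$. The minimax error is at least $1/4$ at $M=cd$, but it is $O(\sigma+d^{-1/2})$ at $M=Cd$. Below the transition, the data cannot reveal which of two well-separated lines carries a close pair of directions.

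## 5 Limitations

The estimator of Theorem 1 uses the class parameters and searches a nonconvex set. Our polynomial-time guarantee needs more observations. We do not optimize the powers of $\Lambda$. For growing $K$, the exact error in the range $d\lesssim M\lesssim Kd$ remains open, and Theorem 3 covers only very small $\sigma$ and $\rho/R^3$. The lower bounds use the full noise class of FIRE's Proposition 2, so faster rates may be possible when the noise is known to be Gaussian. We report no experiments.

## 6 Conclusion

The optimal error for recovering skewed latent directions has a dimension-dependent part amplified by $1/\sigma$ and a logarithmic part amplified by $1/\sigma^2$. This rate holds from about $KdR^6/(\rho^2\sigma^4)$ observations onward, and the threshold is tight up to $\log^2K$. The corresponding threshold for polynomial-time estimators is open.

## A Algorithm Pseudocode

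Replacing $\Lambda$ by $\min\{\Lambda,\sqrt K\}$ does not change $\mathcal C$, so we assume $\Lambda\le\sqrt K$ in Appendices A and B. For a large universal $C_1$, set

$$\epsilon=C_1R^3\sqrt{\frac{d+\log(1/\delta)}N},\qquad\tau=C_1R^3\sqrt{\frac{\Lambda^2+\log(K/\delta)}N},\qquad J=1+\lceil\log_2d\rceil .$$

Put $\tau_t=2^{J-t}\tau$, and note that $\tau_0\ge\epsilon$. Form disjoint batches: batch $0$ has $\lfloor N/2\rfloor$ observations, and batch $t\in\{1,\dots,J\}$ has $\lfloor2^{t-J-2}N\rfloor$.

**Step 1: Form the candidate set.** Apply Lemma 6 to batch $0$, with the single subspace $\mathbb R^d$ and failure probability $\delta/2$, to obtain $\hat T$. Let

$$\mathcal F_0=\{T\in\mathcal C:\|T-\hat T\|\le\epsilon/2\}.$$

Choose $T^0\in\mathcal F_0$, and let $U$ be the span of its directions.

**Step 2: Fix the duals.** Give each candidate its unique duals lying in $U$. Lemma 8 shows that they exist under the hypothesis of Theorem 1(a).

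**Step 3: Build the test subspaces.** In round $t=1,\dots,J$, let $v_j^{t-1}$ and $w_j^{t-1}$ be the directions and duals of $T^{t-1}$. For $1\le a\le K$, define

$$H_a^{t-1}=\operatorname{span}\{v_j^{t-1},w_j^{t-1}:\ \sin\angle(v_j^{t-1},v_a^{t-1})\le1/2\}.$$

The test subspaces are the $K^2$ sums $H_a^{t-1}+H_b^{t-1}$.

**Step 4: Remove candidates.** Apply Lemma 6 to batch $t$ and the test subspaces, with failure probability $2^{t-J-2}\delta$. Let

$$\mathcal F_t=\{T\in\mathcal F_{t-1}:\|T-\hat T_H\|_H\le\tau_t/2\text{ for every test subspace }H\}.$$

Choose $T^t\in\mathcal F_t$, and return to Step 3 if $t<J$.

**Step 5: Output.** Return the directions of $T^J$.

If some candidate set is empty, return arbitrary directions. The sets depend semialgebraically on the estimates, so all choices can be made measurably.

## B Proof of Theorem 1 (Upper bound)

We first verify (2). Unit columns give $\|F\|\le\sqrt K$. Conditional Jensen gives $\mathbb Ea_k^6\le\mathbb E\langle v_k,u-\mathbb Eu\rangle^6\le R^6$. Hölder gives $\rho\le(\mathbb Ea_k^2)^{3/4}(\mathbb Ea_k^6)^{1/4}$, so $\mathbb Ea_k^2\ge\rho^{4/3}/R^2$. Hence $\rho^{4/3}R^{-2}FF^\top\preceq\operatorname{Cov}(u)\preceq R^2I$, which proves (2).

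For unit $x$ we have $\sum_k\langle v_k,x\rangle^2\le\Lambda^2$. Therefore at most $\frac43\Lambda^2$ directions of a decomposition in $\mathcal C$ lie within sine distance $1/2$ of a given line. We call this the *counting bound*. It shows that each test subspace has dimension at most $6\Lambda^2$.

**Lemma 6 (Cumulant estimates on subspaces).** Let $T^\star$ be the true cumulant. Fix $p$ subspaces of dimension at most $q$, where $q\ge1$, and fix $n>0$ and $0<\zeta\le1/2$. From $\lfloor n\rfloor$ observations one can construct trilinear forms $\hat T_H$ such that, with probability at least $1-\zeta$, all $p$ subspaces satisfy

$$\|\hat T_H-T^\star\|_H\le CR^3\sqrt{\frac{q+\log(p/\zeta)}n}.$$

*Proof.* For three observations with average $\bar u$, the tensor $D=\frac32\sum_{i=1}^3(u_i-\bar u)^{\otimes3}$ has mean $T^\star$. By Hölder, $\mathbb ED(x,y,z)^2\le CR^6$ for unit $x,y,z$.

Choose a $1/6$-net, with at most $13^q$ points, of the unit sphere of each subspace. Put $L=\lceil8\log(p\,13^{3q}/\zeta)\rceil$. If $n<3L$, take $\hat T_H=0$, which suffices because $\|T^\star\|\le R^3$.

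Otherwise form $L$ independent averages, each of $\lfloor n/(3L)\rfloor$ copies of $D$. Take their median at every triple of points from the same net. By the Chebyshev and Hoeffding inequalities, each median has error at most $CR^3\sqrt{L/n}$ except with probability $e^{-L/8}$. A union bound covers all triples.

Let $\hat T_H$ be a trilinear form that fits these medians best in the maximum norm. Its error on net triples is at most twice the error of the medians. By multilinearity, passing from the net to the sphere costs another factor of two. ∎

The subspaces in each round depend only on earlier batches. With $i=J-t$, the error in round $t$ is at most

$$CR^3\sqrt{2^i\big(\Lambda^2+\log(K/\delta)+i\big)/N}\le\tau_t/2$$

when $C_1$ is large. The failure probabilities sum to at most $\delta$. Thus, with probability at least $1-\delta$, the true decomposition belongs to every candidate set. The rest of the proof is deterministic. Write

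$$\eta=\frac{\epsilon}{\rho\sigma^2},\qquad\bar\tau=\frac{\tau}{\rho\sigma^2}.$$

Any two members of $\mathcal F_0$ differ by at most $\epsilon$ in norm.

**Lemma 7 (Two contractions).** Let $T,T'\in\mathcal C$ have duals $w_k,w_j'$, and put $E=T-T'$. Define

$$A_{kj}=\langle v_k,w_j'\rangle,\quad B_{kj}=\langle w_k,v_j'\rangle,\quad s_{kj}=\sin\angle(v_k,v_j'),\quad m_{kj}=\frac{\max\{|\rho_kA_{kj}|,|\rho_j'B_{kj}|\}}\rho .$$

Then $|A_{kj}|,|B_{kj}|\le m_{kj}$, and

$$f_{kj}:=E(w_k,w_j',\cdot)=\rho_kA_{kj}v_k-\rho_j'B_{kj}v_j',\qquad\|f_{kj}\|\ge\rho\,m_{kj}s_{kj},\tag{8}$$

$$\rho_kv_k=\sum_j\rho_j'B_{kj}\langle v_j',v_k\rangle v_j'+E(w_k,v_k,\cdot).\tag{9}$$

*Proof.* The identities follow by expanding $T$ and $T'$ and using duality. For the norm bound, project $f_{kj}$ onto the orthogonal complement of $v_k$, and separately onto that of $v_j'$. ∎

**Proof of Theorem 1(b).** Take $T,T'\in\mathcal F_0$ with minimum-norm duals. We claim that every $k$ has a $j$ with $s_{kj}\le2\Lambda^2\eta$. This is trivial if $\eta>1/2$. Otherwise, the inner product of (9) with $v_k$ gives

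$$\rho\le\rho\Lambda^2\max_jm_{kj}+\epsilon/\sigma\le\rho\Lambda^2\max_jm_{kj}+\rho/2 .$$

Some $j$ therefore has $m_{kj}\ge1/(2\Lambda^2)$, and (8) gives $m_{kj}s_{kj}\le\eta$. This proves the claim. Exchanging $T$ and $T'$ gives the Hausdorff bound. Distinct directions of $T$ have sine distance at least $\sigma$, so the map $k\mapsto j$ is injective when $2\Lambda^2\eta<\sigma/2$. ∎

From now on assume the hypothesis of part (a), with its constant large enough that

$$\Lambda\sqrt K\,\eta\le1/512.\tag{10}$$

**Lemma 8 (Duals in a common subspace).** Every $T\in\mathcal F_0$ has unique duals in $U$, and their matrix has norm at most $2/\sigma$. For $T,T'\in\mathcal F_0$, these duals satisfy

$$w_k=\sum_jB_{kj}w_j',\qquad\sum_jA_{kj}B_{kj}=1,\qquad\sum_kA_{kj}B_{kj}=1.\tag{11}$$

*Proof.* Apply (9) with $T'=T^0$ and minimum-norm duals. It gives $\operatorname{dist}(v_k,U)\le\sigma\eta$. Hence $\|F-\Pi_UF\|\le\sqrt K\sigma\eta\le\sigma/2$ and $\sigma_K(\Pi_UF)\ge\sigma/2$. The columns of $\Pi_UF$ form a basis of $U$, and the required duals are its dual basis.

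Both sides of the first identity in (11) lie in $U$ and have the same inner products with every $\Pi_Uv_j'$, so they are equal. Taking the inner product with $v_k$ gives the second identity. The third follows by symmetry. ∎

All duals below are those of Lemma 8. Define the leakage between distant directions by

$$\Gamma_t=\sup\{m_{kj}:T,T'\in\mathcal F_t,\ s_{kj}\ge1/4\},$$

with $\sup\emptyset=0$, and put $\lambda_t=\Lambda^2\Gamma_t+2\sigma\eta$. Equation (8) gives $m_{kj}s_{kj}\le4\eta$. Together with (10) and $\Lambda\le\sqrt K$, this yields

$$\Gamma_t\le16\eta,\qquad\lambda_t\le18\Lambda^2\eta\le1/16.\tag{12}$$

**Lemma 9 (Localization).** Let $0\le t<J$. For every $T\in\mathcal F_t$ and every $k$, there is an index $a$ such that

$$\operatorname{dist}(w_k,H_a^t)\le2\sqrt K\,\Gamma_t/\sigma,\qquad\operatorname{dist}(v_k,H_a^t)\le\lambda_t .$$

*Proof.* Take $T'=T^t$ and $I=\{j:s_{kj}<1/4\}$. Choose $a\in I$, or any $a$ if $I$ is empty. By the triangle inequality, $H_a^t$ contains $v_j'$ and $w_j'$ for all $j\in I$.

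In the first identity of (11), the terms with $j\notin I$ sum to a vector of norm at most $(2/\sigma)\sqrt K\,\Gamma_t$. In (9), they sum to a vector of norm at most

$$\Lambda\cdot\rho\Gamma_t\Big(\sum_j\langle v_j',v_k\rangle^2\Big)^{1/2}\le\rho\Lambda^2\Gamma_t .$$

The last term of (9) has norm at most $2\epsilon/\sigma=2\rho\sigma\eta$. Divide by $|\rho_k|\ge\rho$. ∎

**Lemma 10 (Contraction).** Any $T,T'\in\mathcal F_J$ satisfy, for all $k$ and $j$,

$$m_{kj}(s_{kj}-2\lambda)\le6\bar\tau,\qquad\text{where }\lambda=128\Lambda^2\bar\tau+2\sigma\eta.\tag{13}$$

*Proof.* Let $0\le t<J$ and $T,T'\in\mathcal F_{t+1}$. Apply Lemma 9 to $(T,k)$ and to $(T',j)$, obtaining indices $a$ and $b$. Put $H=H_a^t+H_b^t$. Both candidates passed the test on $H$, so $\|E\|_H\le\tau_{t+1}$.

For unit $z\in H$, replace $w_k$ and then $w_j'$ by their projections onto $H$. This gives

$$|E(w_k,w_j',z)|\le\frac{4\tau_{t+1}}{\sigma^2}+\frac{8\epsilon\sqrt K\,\Gamma_t}{\sigma^2},$$

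which bounds $\|\Pi_Hf_{kj}\|$. The expression for $f_{kj}$ in (8) and Lemma 9 give $\|f_{kj}-\Pi_Hf_{kj}\|\le2\rho m_{kj}\lambda_t$. Combining these with the lower bound in (8) and with (10), we obtain

$$m_{kj}(s_{kj}-2\lambda_t)\le4\cdot2^{J-t-1}\bar\tau+\Gamma_t/64.\tag{14}$$

If $s_{kj}\ge1/4$, then $s_{kj}-2\lambda_t\ge1/8$ by (12). Therefore

$$\Gamma_{t+1}\le32\cdot2^{J-t-1}\bar\tau+\Gamma_t/8 .$$

Since $\Gamma_0\le16\eta\le16\cdot2^J\bar\tau$, induction gives $\Gamma_t\le64\cdot2^{J-t}\bar\tau$. In particular, $\Gamma_{J-1}\le128\bar\tau$ and $\lambda_{J-1}\le\lambda$. Now (14) with $t=J-1$ proves (13). ∎

**Proof of Theorem 1(a).** Let $T,T'\in\mathcal F_J$ and $r=2\lambda+36\Lambda^2\bar\tau$. We show that $\ell(F',F)\le6\Lambda^2r$. This is trivial if $r>1/(6\Lambda^2)$, so assume otherwise.

Form the bipartite graph that joins $v_k$ to $v_j'$ when $s_{kj}\le r$. Every component has at most $3\Lambda^2$ vertices. Indeed, a larger component would contain a connected set of $\lfloor3\Lambda^2\rfloor+1$ vertices. That set has diameter at most $3\Lambda^2r\le1/2$, so the counting bound allows it only $\frac83\Lambda^2$ vertices.

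If $(k,j)$ is not an edge, (13) gives $m_{kj}\le1/(6\Lambda^2)$. If $s_{kj}\ge1/4$, (12) gives $m_{kj}\le16\eta$. Each vertex has at most $\frac43\Lambda^2$ partners with $s_{kj}<1/4$. The sum of $|A_{kj}B_{kj}|$ over the non-edges at any one vertex is therefore at most

$$\frac{4\Lambda^2/3}{36\Lambda^4}+256K\eta^2\le\frac1{27\Lambda^2}+\frac1{1024\Lambda^2}<\frac1{3\Lambda^2}.$$

Let a component have index sets $S$ and $S'$ on its two sides. The row and column sums in (11) give

$$|S|-|S'|=\sum_{k\in S,\,j\notin S'}A_{kj}B_{kj}-\sum_{k\notin S,\,j\in S'}A_{kj}B_{kj}.$$

All pairs on the right are non-edges, so the right side has absolute value less than one. Hence $|S|=|S'|$. Matching arbitrarily within each component gives loss at most $3\Lambda^2r$.

Apply this to the true decomposition and $T^J$. The loss is at most $C(\Lambda^2\sigma\eta+\Lambda^4\bar\tau)$, and substituting $\eta$ and $\bar\tau$ gives (4). ∎

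## C Proof of Theorem 2 (Lower bounds)

**Normalization.** Rescaling the observations preserves $\rho/R^3$, so we may take $R$ to be a large universal constant. Each law below has sub-Gaussian norm bounded by a universal constant, and hence meets both the sixth-moment and the sub-Gaussian condition. Put

$$\rho_0=8\rho,\qquad\theta=C_2\sigma\le1/8,\qquad\nu=\sqrt N\rho_0\theta^2 .$$

Each construction has weights at least $\rho_0/8$, satisfies $\|F\|\le3$, and satisfies $\sigma_K(F)\ge c\theta$. A large universal $C_2$ therefore places it in $\mathcal C$. We have $\sqrt M\le\nu\le C\sqrt M$.

**Tilted Gaussians.** Let $G\sim N(0,I_p)$, and let $\Delta$ be a symmetric third-order tensor. There is an odd function $h_\Delta$, linear in $\Delta$, such that

$$\mathbb E[Gh_\Delta(G)]=0,\qquad\mathbb E[G^{\otimes3}h_\Delta(G)]=\Delta,\qquad\|h_\Delta\|_\infty\le C_p\|\Delta\|.$$

To construct it, multiply an odd polynomial of degree at most three by the indicator of the unit ball. The moment equations have a unique solution because the Gram matrix of these monomials on the ball is positive definite.

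If $C_p\|\Delta\|\le1/2$, let $V_\Delta$ have density $1+h_\Delta$ relative to $G$. It is centered, has third cumulant $\Delta$, and has universally bounded sub-Gaussian norm. Two such laws satisfy

$$\chi^2(V_\Delta\,\|\,V_{\Delta'})\le2C_p^2\|\Delta-\Delta'\|^2.\tag{15}$$

**Step 1: A close pair with a hidden splitting direction.** Let $a_1,a_2$ be independent scalar tilted Gaussians with third cumulant $\rho_0$, and put $a_\pm=(a_1\pm a_2)/\sqrt2$. For a unit vector $x\perp e_1$, define

$$U_x=a_+e_1+\theta a_-x+G_x,\qquad G_x\sim N(0,\,I-e_1e_1^\top-\theta^2xx^\top),$$

with $G_x$ independent of the loadings. This is model (1) with directions proportional to $e_1\pm\theta x$. Define $U_0$ by setting $x=0$.

The density $f$ of $(a_+,a_-)$ relative to $N(0,I_2)$ is even in its second argument. It satisfies $f\ge1/4$ and $\|f-1\|_\infty\le C\rho_0$. Expand it in orthonormal Hermite polynomials as $f(s,z)=\sum_{j\text{ even}}f_j(s)\mathsf H_j(z)$. Then $\sum_{j\ge2}\|f_j\|^2\le C\rho_0^2$, where norms of functions are Gaussian $L^2$ norms.

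By Mehler's formula, the density of $U_x$ relative to $N(0,I_d)$ is

$$L_x(u)=\sum_{j\text{ even}}\theta^jf_j(u_1)\mathsf H_j(\langle x,u\rangle),$$

and that of $U_0$ is $L_0(u)=f_0(u_1)$. Both are averages of $f$, so both are at least $1/4$.

We use $\mathbb E[\mathsf H_i(\langle x,G\rangle)\mathsf H_j(\langle x',G\rangle)]=\mathbf 1\{i=j\}\langle x,x'\rangle^j$ and $1-\langle x,x'\rangle^j\le j\|x-x'\|^2/2$. They give

$$\mathbb E_G\frac{L_xL_{x'}}{L_0}=1+\sum_{j\ge2}\theta^{2j}\langle x,x'\rangle^j\,\mathbb E_G\frac{f_j^2}{f_0}\le1+C\rho_0^2\theta^4\langle x,x'\rangle^2,\tag{16}$$

$$\chi^2(U_x\|U_{x'})\le8\sum_{j\ge2}\theta^{2j}\|f_j\|^2\big(1-\langle x,x'\rangle^j\big)\le C\rho_0^2\theta^4\|x-x'\|^2.\tag{17}$$

**Step 2: Proof of part (b).** Put $m=d-K+1$. Draw $x$ uniformly from $\{\pm m^{-1/2}\}^m$, placed on the last $m$ coordinates. Consider

$$u=U_x+ge_1+\sum_{k=2}^{K-1}a_+^{(k)}e_k,$$

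where $g$ is standard Gaussian, the $a_+^{(k)}$ are copies of $a_+$, and all summands are independent. The directions are $e_1\pm\theta x$ and $e_2,\dots,e_{K-1}$.

Let $P_1$ be the law of $N$ observations, averaged over $x$. Let $P_0$ be their law when $U_x$ is replaced by $U_0$. By (16) and data processing, for an independent copy $x'$ of $x$,

$$1+\chi^2(P_1\|P_0)\le\mathbb E\exp\big(C\nu^2\langle x,x'\rangle^2\big)\le(1-2C\nu^2/m)^{-1/2}.$$

If $M\le cm$, this gives $\operatorname{TV}(P_1,P_0)\le1/4$.

Obtain $P_2$ from $P_1$ by exchanging the first two coordinates. This exchange leaves $P_0$ invariant, so $\operatorname{TV}(P_1,P_2)\le1/2$. An estimate with loss at most $1/4$ has exactly two directions within sine distance $1/2$ of $e_1$ under $P_1$, and exactly one under $P_2$. Every estimator therefore has loss above $1/4$ with probability at least $1/4>\delta$ in some model.

**Step 3: The dimension term.** Suppose $d$ exceeds a large universal constant. Take a $1/2$-separated set of at least $e^{cd}$ unit vectors $y\in\operatorname{span}(e_3,\dots,e_d)$. For $0<r\le1/2$, set

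$$x=\sqrt{1-r^2}\,e_2+ry,\qquad u=U_x+\sum_{k=3}^Ka_+^{(k)}e_k .$$

Since $\langle x,e_2\rangle\ge\sqrt3/2$, we have $\sigma_K(F)\ge c\theta$. The direction $e_1+\theta x$ is at sine distance at least $c\theta r$ from every direction of any other model in this family. By (17), the $N$-sample Kullback–Leibler divergences are at most $CMr^2$. Fano's inequality with $r=c\min\{1,\sqrt{d/M}\}$ yields

$$\mathfrak R\ge c\sigma\min\{1,\sqrt{d/M}\}.$$

For bounded $d$, this inequality follows from Step 6.

**Step 4: Hiding the signal.** Take finitely many decompositions $T_i=\sum_k\rho_{ik}v_{ik}^{\otimes3}$. Let $S_i=\sum_k\rho_{ik}^{1/3}\zeta_{ik}v_{ik}$, where the $\zeta_{ik}$ are independent copies of a fixed bounded, centered variable with third moment one. Let $\tilde S_i$ be independent copies of the $S_i$, and put

$$S_{\rm all}=\sum_i(S_i-\tilde S_i).$$

Suppose $V$ is independent of these variables and has third cumulant $T_i$. Then $u=S_{\rm all}+V$ follows model (1) with decomposition $T_i$. Indeed, the noise $u-S_i$ is independent of the loadings of $S_i$ and has third cumulant $-T_i+T_i=0$. The law of $S_{\rm all}$ does not depend on $i$, so $u$ is no more informative than $V$.

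**Step 5: A nearly coplanar triple.** Identify vectors with linear forms, and symmetric tensors with cubic forms. For orthonormal $X,Y,Z$ and $t\in[2,3]$, put $\gamma_t=\sqrt{t/(t-1)}$ and

$$\begin{aligned}\Theta_t&=\frac{t-1}{2t}\big[(X+\gamma_tY)^3+(X-\gamma_tY)^3\big]+\frac1t(X+\theta tZ)^3\\&=X^3+3XY^2+3\theta X^2Z+3\theta^2tXZ^2+\theta^3t^2Z^3 .\end{aligned}\tag{18}$$

The three normalized directions have weights at least $1/4$, and their matrix has least singular value at least $c\theta$. By (18), $\|\Theta_t-\Theta_{t'}\|\le C\theta^2|t-t'|$. However, $X+\gamma_tY$ is at sine distance at least $c|t-t'|$ from all three directions of $\Theta_{t'}$.

**Step 6: The logarithmic term.** Use $n=\lfloor K/3\rfloor$ independent blocks in orthogonal three-dimensional subspaces. Add at most two fixed orthogonal components to reach rank $K$. In each block, a fair bit chooses $t\in\{2,2+\alpha\}$, where $0<\alpha\le1$. Generate the block by Step 4, applied to its two possible decompositions $\rho_0\Theta_t$, with $V=V_{\rho_0\Theta_t}$.

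By (15) in dimension three, the $N$-sample divergence for one bit is at most $CM\alpha^2$. Choose

$$\alpha=\min\Big\{1,\ c\sqrt{\log(n/(8\delta))/M}\Big\},$$

so that this divergence is at most $\log(n/(8\delta))$. The Bretagnolle–Huber inequality then bounds the Bayes error of each bit below by $\frac14\cdot\frac{8\delta}n$.

The posterior is a product over blocks. Every estimator therefore misses some bit with probability at least $1-(1-2\delta/n)^n\ge1-e^{-2\delta}>\delta$. Distinct bit strings are at loss at least $c\alpha$ from each other. Since $\log(n/(8\delta))\asymp\log(K/\delta)$, we obtain

$$\mathfrak R\ge c\min\Big\{1,\sqrt{\log(K/\delta)/M}\Big\}.$$

Averaging this bound with Step 3 proves part (a). ∎

## D Proof of Theorem 3 (Necessity of the threshold)

We keep the normalization of Appendix C, so that $\sqrt d\le\nu\le Cd$. The construction cancels the term $3\theta^2tXZ^2$ in (18) by small changes to many close pairs. A hidden vector $y$ keeps the directions sufficiently independent. The constants in $O_d(\cdot)$ may depend on $d$.

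**Step 1: Construction.** Put $n=2\lfloor(K-3)/4\rfloor\ge K/5$ and $m=d-K\ge d/2$. Split an orthonormal basis of $\mathbb R^d$ into:

- three vectors $X,Y,Z$;
- vectors $e_1,\dots,e_n$ and $e_1',\dots,e_n'$;
- $K-3-2n$ padding vectors;
- $m$ free coordinates.

Let $s_i=(-1)^i$, and let $\Pi$ project onto the span of $\sum_ie_i$ and $\sum_is_ie_i$. For a small universal $c_1$, set

$$\beta=\frac{c_1}\nu,\qquad b^2=\frac{\sqrt{m/n}}\nu,\qquad\alpha=2b\beta\sqrt n=2c_1(mn)^{1/4}\nu^{-3/2}.$$

The numbers $b$, $\beta\sqrt n$ and $\alpha$ are at most one. The hypotheses are indexed by $\omega\in\{0,1\}$ and by $y\in\{\pm m^{-1/2}\}^m$, placed on the free coordinates. Define

$$x_i=(I-\Pi)e_i+\theta\Pi e_i+\frac{s_i}{\sqrt n}X,\qquad f_i=e_i'+b(Z+y)+\omega\beta s_iZ,$$

$$T_{\omega,y}=\rho_0\Big[\Theta_{3-\omega\alpha}+\frac12\sum_{i=1}^n\big((x_i+\theta f_i)^3+(x_i-\theta f_i)^3\big)+\text{cubes of the padding vectors}\Big].$$

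This decomposition has $K$ terms. All directions other than the first two of $\Theta_{3-\omega\alpha}$ are orthogonal to $Y$. By Step 5 of Appendix C, hypotheses with different $\omega$ are at loss at least $c\alpha$ from each other.

**Step 2: Membership in $\mathcal C$.** We have $1/2\le\|x_i\|^2\le1$ and $\|[x_1,\dots,x_n]\|^2\le1+\theta^2$. For $\theta\le c_d$, all unnormalized directions have length between $1/\sqrt2$ and $2$. The weights are therefore at least $\rho_0/8$. The triple, the pairs and the padding contribute at most $3$, $5$ and $1$ to $\|F\|^2$.

Uniformly well-conditioned column operations within the triple and within each pair turn the non-padding directions into the two families

$$(X,Y,x_1,\dots,x_n)\qquad\text{and}\qquad\theta\,(Z,f_1,\dots,f_n).$$

These families span orthogonal subspaces, so we treat them separately. Write $z=(z_1,\dots,z_n)$.

- If $\|z_XX+z_YY+\sum_iz_ix_i\|\le1$, then $\|z\|\le1/\theta$, $|z_Y|\le1$ and $|z_X|\le1+1/\theta$.
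- If $\|z_0Z+\sum_iz_if_i\|\le1$, the $e_i'$-components give $\|z\|\le1$, and the $y$-component gives $|b\sum_iz_i|\le1$. Hence $|z_0|\le2+\beta\sqrt n\le3$.

It follows that $\sigma_K(F)\ge c\theta$ with a universal $c$.

**Step 3: Cancellation.** Define the quadratic forms

$$Q_1=\sum_ix_ie_i',\qquad Q_2=\sum_is_ix_ie_i',\qquad Q_3=XZ .$$

They do not depend on the hypothesis, and their symmetric matrices have norm at most one. Since $\sum_ix_i=O_d(\theta)$ and $\sum_is_ix_i=\sqrt nX+O_d(\theta)$,

$$\sum_ix_if_i^2=\sum_ix_ie_i'^2+2b(Z+y)Q_1+2\omega\beta ZQ_2+\omega\alpha XZ(Z+y)+O_d(\theta).$$

Each pair contributes $x_i^3+3\theta^2x_if_i^2$. The resulting term $3\theta^2\omega\alpha XZ^2$ cancels the corresponding change in (18). Therefore

$$T_{\omega,y}=T_*+\Delta_{\omega,y}+3\sum_{j=1}^3\mu_jQ_j,\qquad(\mu_1,\mu_2,\mu_3)=\rho_0\theta^2\,(2by,\ 2\omega\beta Z,\ \omega\alpha y).$$

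Here $T_*$ does not depend on the hypothesis, $\|T_*\|=O_d(\rho_0)$, and $\|\Delta_{\omega,y}\|=O_d(\rho_0\theta^3)$.

**Step 4: Reduction to Gaussian means.** Take independent uniform signs $\xi_j$ and independent standard Gaussian vectors $G_j,G_j'$. With an independent tilted Gaussian, set

$$V=V_{T_*+\Delta_{\omega,y}}+\sum_{j=1}^3\Big[\xi_j(\mu_j+G_j')+(I+\xi_jQ_j)^{1/2}G_j\Big].$$

The $j$th bracket is centered and has third cumulant $3\mu_jQ_j$. Thus $V$ has third cumulant $T_{\omega,y}$. Apply Step 4 of Appendix C to all $2^{m+1}$ hypotheses. For $\rho\le c_d$, the tilted Gaussian exists, $\|\mu_j\|\le1$ and $\|S_{\rm all}\|\le1$. The resulting laws therefore have universally bounded sub-Gaussian norm and lie in $\mathcal P$.

By (15) and Pinsker's inequality, deleting $\Delta_{\omega,y}$ changes each $N$-sample law by $O_d(\nu\theta)$ in total variation. This is at most $1/8$ for $\theta\le c_d$. After the deletion, the observations are a fixed randomized function of $N$ copies of $(\mu_j+G_j')_{j\le3}$. A sufficient statistic for those copies consists of three independent Gaussian vectors with identity covariance and means

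$$2\nu by,\qquad2\omega c_1Z,\qquad\omega\nu\alpha y .$$

**Step 5: Testing bound.** Give $y$ the uniform prior. The second vector contributes at most $c_1$ to the total variation between $\omega=0$ and $\omega=1$. On the free coordinates, the first and third vectors form $m$ independent pairs

$$(z,z')=(p\xi+g,\ \omega q\xi+g'),\qquad p=\frac{2\nu b}{\sqrt m},\qquad q=\frac{\nu\alpha}{\sqrt m},$$

where $\xi$ is a uniform sign and $g,g'$ are standard Gaussian. The other coordinates carry no information. Our choices give $q\le p$ and $pq=4c_1/\sqrt m\le1$.

The likelihood ratio for one pair is $e^{-q^2/2}[\cosh(qz')+\tanh(pz)\sinh(qz')]$. Under $\omega=0$, we have $\mathbb E\tanh^2(pz)\le\min\{1,p^2(1+p^2)\}\le2p^2$. The second moment of the ratio is therefore

$$\cosh(q^2)+\sinh(q^2)\,\mathbb E\tanh^2(pz)\le1+Cp^2q^2\le1+Cc_1^2/m .$$

The $m$ pairs together have $\chi^2$ divergence at most $e^{Cc_1^2}-1$.

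For small $c_1$, the two reduced mixtures are within $1/4$ in total variation, so the original mixtures are within $1/2$. Every test of $\omega$ errs with probability at least $1/4>\delta$ under some hypothesis. By Step 1,

$$\mathfrak R\ge c\alpha\ge c(Kd)^{1/4}M^{-3/4}.\qquad∎$$

## E Proof of Proposition 5 (Polynomial-time correction)

Condition on the pilot. Relabel the true directions and change their signs, along with those of the $\rho_k$, so that $\|\tilde v_k-v_k\|\le2e$. We have $\rho\le|\rho_k|\le R^3$, so the hypothesis gives $\|\tilde F-F\|\le\sigma/2$. Consequently

$$\|\tilde F\|\le2\Lambda,\qquad\|\tilde w_k\|\le2/\sigma,\qquad\big|\langle\tilde w_k,v_l\rangle-\mathbf 1\{k=l\}\big|\le4e/\sigma .$$

**Bias.** Equation (3) reads $\Phi_k=\sum_l\rho_l\langle\tilde w_k,v_l\rangle\varphi_k(v_l)$, where

$$\varphi_k(v)=\langle\tilde v_k,v\rangle v-\sum_{j\ne k}g_{kj}\langle\tilde w_j,v\rangle\langle z_{kj},v\rangle z_{kj}.$$

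This map is $CK/\sigma$-Lipschitz on the unit ball. For $l\ne k$, duality gives

$$\varphi_k(\tilde v_l)=g_{kl}\tilde v_l-g_{kl}(\tilde v_l-g_{kl}\tilde v_k)=g_{kl}^2\tilde v_k,$$

so $\varphi_k(v_l)=g_{kl}^2v_k+O(Ke/\sigma)$. Since $z_{kj}\perp\tilde v_k$, we also have $\varphi_k(v_k)=\langle\tilde v_k,v_k\rangle v_k+O(Ke^2/\sigma)$. Summing over $l$ gives

$$\Phi_k=\vartheta_kv_k+O(K^2R^3e^2/\sigma^2),\qquad|\vartheta_k-\rho_k|\le CKR^3e/\sigma\le\rho/2.\tag{19}$$

**Sampling error.** We may assume $N\ge C\log(K/\delta)$, since (7) is otherwise trivial. We use the following theorem of Hopkins (2020). Given $n\ge C\log(1/\zeta)$ independent copies of a vector with covariance $\Sigma$, a polynomial-time algorithm estimates its mean, with probability at least $1-\zeta$, to Euclidean error

$$C\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\|\Sigma\|\log(1/\zeta)/n}\Big).$$

Let $D$ be the unbiased tensor from Lemma 6. The vector $D(\tilde w_k,\tilde v_k,\cdot)$ has covariance norm at most $CR^6/\sigma^2$. With probability at least $1-\delta/2$, the first term of (3) is therefore estimated, for every $k$, to error

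$$CR^3\sigma^{-1}\sqrt{(d+\log(K/\delta))/N}.$$

With probability at least $1-\delta/2$, median-of-means estimates all the scalars $T(\tilde w_k,\tilde w_l,z_{kl})$ to error $CR^3\sigma^{-2}\sqrt{\log(K/\delta)/N}$.

It remains to combine the scalar errors. Since $\sum_lg_{kl}^2\le4\Lambda^2$, at most $8\Lambda^2$ indices $l$ have $g_{kl}^2\ge1/2$. For every other $l$, the vector $z_{kl}$ is the projection of $\tilde v_l$ onto $\tilde v_k^\perp$, multiplied by at most $\sqrt2$. The matrix $[z_{kl}]_{l\ne k}$ thus has squared norm at most $8\Lambda^2+8\Lambda^2$. The error in the sum in (3) is then at most $4\Lambda\cdot2\Lambda$ times the largest scalar error.

Finally, $\sin\angle(\vartheta v+\xi,v)\le\|\xi\|/|\vartheta|$ for unit $v$. Combining the sampling errors with (19) and $|\vartheta_k|\ge\rho/2$ proves (7). ∎
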